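\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}

\title{A Short Robustness Proof for the Preconditioned Successive Projection Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The successive projection algorithm (SPA) is a greedy method for near-separable nonnegative matrix factorization. Gillis and Vavasis proved that, after preconditioning by the minimum volume ellipsoid of the data, it recovers the $r$ columns of the basis $W$ with error $\mathcal{O}(\epsilon\,\kappa(W))$ whenever the noise level $\epsilon$ is at most of order $\sigma_{\min}(W)/(r\sqrt r)$. We give a short proof of this theorem from first principles. It consists of two lemmas, uses nothing beyond the Cauchy--Schwarz and arithmetic-geometric mean inequalities, and does not call on the robustness theorem for SPA. It also allows noise of order $\sigma_{\min}(W)/r$. In a separate section, we refine one of the lemmas to reach the order $\sigma_{\min}(W)/\sqrt r$, which is optimal.
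\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF), one seeks to write a nonnegative data matrix as a product $WH$ of nonnegative factors with a small inner dimension $r$. The problem is NP-hard~\cite{V09}. It becomes tractable when the data are separable, meaning that the columns of $W$ occur among the data points~\cite{AGKM12}. This is the case for hyperspectral images with pure pixels and for topic models with anchor words. The task is then to locate these columns in spite of noise.

\subsection{Near-Separable NMF}

We work with the model of \cite{GV14,GV15} in the square case, which is the setting of the main theorem of \cite{GV15}.

\begin{assumption}[Near-Separable Matrix] \label{ass}
We have $\tilde M = WH+N \in \mathbb{R}^{r\times n}$, where $W\in\mathbb{R}^{r\times r}$ is invertible, $H=[I_r,H']$ is nonnegative with column sums at most one, and every column of $N$ has Euclidean norm at most $\epsilon$.
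\end{assumption}

Placing $I_r$ first is only a notational convenience: the order of the columns plays no role below. We say that $r$ indices \emph{identify $W$ up to error $\eta$} if they can be ordered as $j_1,\dots,j_r$ so that $\|\tilde m_{j_i}-w_i\|\le\eta$ for all $i$.

\subsection{SPA and its Preconditioning}

Given a matrix $Y$, SPA~\cite{A01} extracts $r$ columns one at a time. At each step, it forms the residual $PY$, where $P$ is the projector onto the orthogonal complement of the columns already extracted, and takes a column whose residual is longest. Ties may be broken arbitrarily, and the algorithm stops early if $PY=0$.

SPA identifies $W$ up to error $\mathcal{O}(\epsilon\,\kappa^2(W))$ if $\epsilon\le\mathcal{O}\big(\sigma_{\min}(W)/(\sqrt r\,\kappa^2(W))\big)$ \cite[Th.~3]{GV14}. To weaken the influence of $\kappa(W)$, Gillis and Vavasis~\cite{GV15} first compute the smallest ellipsoid $\{x \mid x^TA^*x\le1\}$ containing the data, and then run SPA on $Q\tilde M$, where $A^*=Q^TQ$. (Mizutani~\cite{M14} used the same ellipsoid to discard columns.) Since $\det(Q^TQ)=\det(Q)^2$, these preconditioners $Q$ are exactly the optimal solutions of
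\begin{equation} \label{mve}
\max_{Q\in\mathbb{R}^{r\times r}} \; |\det Q| \quad\text{such that}\quad \|Q\tilde m_j\|\le1 \quad\text{for } j=1,\dots,n.
\end{equation}

\begin{theorem}[\cite{GV15}, Th.~2.9] \label{thGV}
There are absolute constants $c,C>0$ with the following property. Under Assumption~\ref{ass}, if $\epsilon\le c\,\frac{\sigma_{\min}(W)}{r\sqrt r}$ and $Q$ solves \eqref{mve}, then SPA run on $Q\tilde M$ identifies $W$ up to error $C\epsilon\,\kappa(W)$.
\end{theorem}

The proof in \cite{GV15} has two parts. The first bounds $\kappa(QW)$ by playing the trace of $W^TA^*W$ against its determinant. It takes four lemmas and an appendix in which some cases are checked numerically. Gillis and Ma~\cite{GM15} streamlined this part and extended it to approximate solutions of~\eqref{mve}. They keep the trace and determinant lemmas, and solve in an appendix the problem of maximizing the condition number under these two constraints.

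The second part, in both papers, is the general robustness theorem for SPA from \cite{GV14}. That theorem rests on a strong convexity analysis of the selection step, and on controlling the conditioning of the remaining vertices after each projection. More geometric analyses of the selection step, through small simplices around the vertices, were given by Jin et al.~\cite{J24} and by Barbarino and Gillis~\cite{BG25}. The latter paper also shows that the error $\mathcal{O}(\epsilon\,\kappa(W))$ in Theorem~\ref{thGV} is tight.

\begin{remark}[Spectral Norm of the Noise]
Mizutani~\cite{M16} treats data with more than $r$ rows under the condition $\|N\|\le\sigma_{\min}(W)/(1225\sqrt r)$. The spectral norm $\|N\|$ can be as large as $\sqrt n\,\epsilon$, so this does not give a bound on $\epsilon$ that is independent of $n$.
\end{remark}

\subsection{Contribution and Outline of the Paper}

Section~\ref{secprec} contains a complete proof of the following statement, which implies Theorem~\ref{thGV}.
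\begin{quote}
[Th.~\ref{main}] Under Assumption~\ref{ass}, if $\epsilon\le\frac{\sigma_{\min}(W)}{1000\,r}$, then preconditioned SPA identifies $W$ up to error $18\,\epsilon\,\kappa(W)$.
\end{quote}
The division into two parts, the change of variables, and the bounds on the determinant and columns of $QW$ come from \cite{GV15}, and the induction over the steps of SPA comes from \cite{GV14}. We reprove all that we use. The savings have three sources.
\begin{itemize}
\item The selection step is reduced to a linear inequality. It is then settled by the fact that a vector of norm at most one has at most one entry above $1/\sqrt2$.
\item The conditioning of the projected vertices is never estimated. We only need one of them to be long, and a Frobenius norm shows this.
\item A single sum of squares controls all the singular values of $QW$ at once. No preliminary bound on the largest one is needed, and there is no extremal problem to solve.
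\end{itemize}

Section~\ref{sectight} is not needed for Theorem~\ref{thGV}. It shows that the admissible noise level has order exactly $\sigma_{\min}(W)/\sqrt r$. The optimal dependence on $r$ was left open in \cite{GV15}, and we are not aware of an earlier answer.

\subsection{Notation}

We write $x_j$ for the $j$th column of a matrix $X$, $x(i)$ for the $i$th entry of a vector $x$, and $e_1,\dots,e_r$ for the columns of $I_r$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The extreme singular values of $B$ are $\sigma_{\max}(B)=\|B\|$ and $\sigma_{\min}(B)$, and their ratio is the condition number $\kappa(B)$.

\section{Analysis of the Preconditioning} \label{secprec}

Throughout, $\tilde M$ satisfies Assumption~\ref{ass}. We use the columns of $W$ as coordinates, and set
\[
X=W^{-1}\tilde M, \qquad \delta=\frac{\epsilon}{\sigma_{\min}(W)}, \qquad\text{so that}\qquad \|x_j-h_j\|\le\delta \ \text{ for all } j.
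\]
In all the lemmas below, $\sqrt r\,\delta<1$. The first $r$ columns of $X$ then form a matrix at distance less than one from $I_r$, so $\tilde M$ has rank $r$. Hence the feasible set of \eqref{mve} is compact and an optimal solution exists.

\subsection{SPA in the Well-Conditioned Case}

\begin{lemma} \label{lemspa}
Let $B\in\mathbb{R}^{r\times r}$ satisfy $\kappa(B)\le\frac{10}{9}$, and let $\delta\le\frac{1}{100\sqrt r}$. Then SPA run on $BX$ extracts $r$ indices, which can be ordered so that $\|x_{j_i}-e_i\|\le18\delta$ for all $i$.
\end{lemma}

\begin{proof}
Scaling does not affect SPA, so assume $\|B\|=1$ and $\sigma_{\min}(B)\ge0.9$. Suppose that, after $k$ steps with $0\le k<r$, the extracted columns of $X$ lie within $18\delta$ of $k$ distinct vectors $e_i$, $i\in S$. The residual is $TX$, where $T=PB$ and $P$ is an orthogonal projector of rank $r-k$. Since $\|T\|\le1$ and $T$ annihilates the extracted columns of $X$,
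\begin{equation} \label{old}
\|Te_i\|\le18\delta \quad\text{for } i\in S.
\end{equation}
Let $\mu=\max_i\|Te_i\|$. Then
\[
0.81\,(r-k)\le\sigma_{\min}^2(B)\,\|P\|_F^2\le\|T\|_F^2\le(r-k)\mu^2+k(18\delta)^2 .
\]
As $k(18\delta)^2\le0.04$, we get $\mu^2\ge0.77$, so $\mu>7/8$.

One of the first $r$ columns of $TX$ has norm at least $\mu-\delta>0$. Therefore SPA extracts another index $j$, and $x=x_j$ and $h=h_j$ satisfy $\|Tx\|\ge\mu-\delta$ and $\|Th\|\ge\mu-2\delta>0$. Put
\[
v=T^T\frac{Th}{\|Th\|}, \qquad\text{so that}\qquad v^Th=\|Th\| \quad\text{and}\quad \|v\|\le1 .
\]
Let $v(i)$ be the largest entry of $v$. By Cauchy--Schwarz, $v(i)\le\|Te_i\|\le\mu$. All other entries are at most $1/\sqrt2$, because $\|v\|\le1$. Since $h$ is nonnegative with sum at most one,
\[
\mu-2\delta\le v^Th\le\mu\,h(i)+\frac{1-h(i)}{\sqrt2},
\qquad\text{hence}\qquad
1-h(i)\le\frac{2\delta}{\mu-1/\sqrt2}\le12\delta .
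\]
The other entries of $h$ sum to at most $1-h(i)$, so
\[
\|x-e_i\|\le\delta+\sqrt2\,(1-h(i))\le18\delta .
\]
Finally, $i\notin S$, since otherwise \eqref{old} would give $\|Tx\|\le36\delta<\mu-\delta$. This completes the induction.
\end{proof}

\subsection{Upper Bounding $\kappa(QW)$}

We use a familiar consequence of the arithmetic-geometric mean inequality. If $B\in\mathbb{R}^{r\times r}$ has singular values $s_1\ge\dots\ge s_r$ and $|\det B|\ge1$, then $\sum_i s_i\ge r$. Hence $s_1\ge1$ and
\begin{equation} \label{amgm}
\tfrac12(s_1-s_r)^2\le\sum_{i=1}^r(s_i-1)^2=\|B\|_F^2-2\sum_{i=1}^r s_i+r\le\|B\|_F^2-r .
\end{equation}

\begin{lemma} \label{lemkappa}
If $\delta\le\frac{1}{1000\,r}$ and $Q$ solves \eqref{mve}, then $\kappa(QW)\le\frac{10}{9}$.
\end{lemma}

\begin{proof}
Since $\|x_j\|\le1+\delta$ for all $j$, the matrix $W^{-1}/(1+\delta)$ is feasible for \eqref{mve}. By optimality of $Q$, the matrix $B=(1+\delta)QW$ has $|\det B|\ge1$. By feasibility of $Q$, for $1\le i\le r$,
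\[
\|Be_i\|\le\|Bx_i\|+\delta s_1\le1+\delta+\delta s_1\le1+2\delta s_1 .
\]
Now \eqref{amgm} gives
\[
(s_1-s_r)^2\le2r\,(4\delta s_1+4\delta^2s_1^2)\le10\,r\delta\,s_1^2\le\frac{s_1^2}{100},
\]
that is, $s_r\ge0.9\,s_1$.
\end{proof}

\subsection{Robustness of Preconditioned SPA}

\begin{theorem} \label{main}
Under Assumption~\ref{ass}, if $\epsilon\le\frac{\sigma_{\min}(W)}{1000\,r}$ and $Q$ solves \eqref{mve}, then SPA run on $Q\tilde M$ identifies $W$ up to error $18\,\epsilon\,\kappa(W)$.
\end{theorem}

\begin{proof}
We have $Q\tilde M=(QW)X$. By Lemma~\ref{lemkappa}, we may apply Lemma~\ref{lemspa} with $B=QW$. The extracted indices then satisfy
\[
\|\tilde m_{j_i}-w_i\|=\|W(x_{j_i}-e_i)\|\le18\,\delta\,\sigma_{\max}(W)=18\,\epsilon\,\kappa(W). \qedhere
\]
\end{proof}

This proves Theorem~\ref{thGV}, with $c=1/1000$ and $C=18$.

\section{Optimal Dependence on the Rank} \label{sectight}

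Lemma~\ref{lemspa} already tolerates $\delta$ of order $1/\sqrt r$. Lemma~\ref{lemkappa} asks for more because it adds up $r$ errors of order $\delta$. These errors come from stretching along the coordinate axes. Once the axes are rescaled, only second-order terms remain.

\begin{lemma} \label{lemsharp}
If $\delta\le\frac{1}{220\sqrt r}$ and $Q$ solves \eqref{mve}, then $\kappa(QW)\le\frac{10}{9}$.
\end{lemma}

\begin{proof}
Let $d_i=\max_jx_j(i)\in[1-\delta,1+\delta]$, and set $D=\diag(d_1,\dots,d_r)$, $Y=D^{-1}X$ and $\tau=3\delta$. The largest entry of each row of $Y$ equals one. Each column of $Y$ has the form $y=h+z$, where $x$ and $h$ are the corresponding columns of $X$ and $H$, and
\[
\|z\|=\|D^{-1}(x-Dh)\|\le\frac{2\delta}{1-\delta}\le\frac{\tau}{\sqrt2}.
\]
Hence, for every $i$,
\begin{equation} \label{off}
\|y-y(i)e_i\|\le1-h(i)+\|z-z(i)e_i\|\le1-y(i)+\sqrt2\,\|z\|\le1-y(i)+\tau .
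\end{equation}
If some entry $t=y(i)$ lies in $[\frac13,1]$, then \eqref{off} gives
\[
\|y\|^2\le t^2+2(1-t)^2+2\tau^2=1-(3t-1)(1-t)+2\tau^2\le1+2\tau^2 .
\]
Otherwise, $\|y\|^2=y^Th+y^Tz\le\frac13+(1+\tau)\tau<1$. In both cases $\|y\|\le1+\tau^2$, so $(WD)^{-1}/(1+\tau^2)$ is feasible for \eqref{mve}. Therefore $B=(1+\tau^2)QWD$ satisfies $|\det B|\ge1$, and $\|By_j\|\le1+\tau^2$ for all $j$.

Let $s_1\ge\dots\ge s_r$ be the singular values of $B$, and put $\rho=\big(\sum_i(s_i-1)^2\big)^{1/2}$ and $E=B^TB-I_r$. Since $s_i+1\le2s_1$, we have $\|E\|_F\le2s_1\rho$. For each $i$, some column of $Y$ has the form $e_i+f_i$ with $f_i^Te_i=0$, and $\|f_i\|\le\tau$ by~\eqref{off}. Thus
\[
1+3\tau^2\ge\|B(e_i+f_i)\|^2\ge\|Be_i\|^2+2f_i^TEe_i\ge\|Be_i\|^2-2\tau\|Ee_i\| .
\]
Summing over $i$, using \eqref{amgm}, and writing $\theta=\sqrt r\,\tau s_1$, we obtain
\[
\rho^2\le\|B\|_F^2-r\le3r\tau^2+2\tau\sqrt r\,\|E\|_F\le3\theta^2+4\theta\rho .
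\]
It follows that $\rho\le(2+\sqrt7)\,\theta$, so $s_1-s_r\le\sqrt2\,\rho\le20\sqrt r\,\delta s_1$. Finally,
\[
\frac1{\kappa(QW)}\ge\frac1{\kappa(B)\,\kappa(D)}\ge(1-20\sqrt r\,\delta)(1-2\delta)\ge1-22\sqrt r\,\delta\ge0.9 . \qedhere
\]
\end{proof}

\begin{theorem} \label{thsharp}
The conclusion of Theorem~\ref{main} holds whenever $\epsilon\le\frac{\sigma_{\min}(W)}{220\sqrt r}$. Conversely, for every $r\ge2$, there is a matrix $\tilde M$ of rank $r$ satisfying Assumption~\ref{ass} with $\epsilon=\frac{\sigma_{\min}(W)}{\sqrt r}$ such that, for every invertible $Q$, SPA run on $Q\tilde M$ makes an error of at least $\frac{\sqrt r}{2}\,\epsilon\,\kappa(W)$.
\end{theorem}

\begin{proof}
For the first claim, use Lemma~\ref{lemsharp} in place of Lemma~\ref{lemkappa} in the proof of Theorem~\ref{main}. For the second, let $e$ be the all-ones vector and take
\[
W=I_r,\qquad H=\big[I_r,\ \tfrac1re\big],\qquad \tilde M=\big[I_r-\tfrac1ree^T,\ \tfrac1re\big].
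\]
Then $\tilde M$ has rank $r$, and Assumption~\ref{ass} holds with $\epsilon=1/\sqrt r$. The first $r$ columns of $\tilde M$ sum to zero, whereas SPA extracts linearly independent columns. So it misses some index $i\le r$. Every other column has $i$th entry $\pm1/r$, and its distance to $w_i=e_i$ is therefore at least $1-\frac1r\ge\frac12=\frac{\sqrt r}{2}\,\epsilon\,\kappa(W)$.
\end{proof}

\section{Conclusion and Further Work}

The robustness of preconditioned SPA follows from two elementary facts: the minimum volume ellipsoid makes the basis almost orthonormal, and SPA can be analyzed directly on such a basis. Rescaling the axes in the first argument gives the optimal noise level, up to an absolute constant.

We have not tried to optimize the constants. We have also considered only the square case. It would be interesting to find a dimensionality reduction that preserves the column-wise guarantee of Theorem~\ref{thsharp} when the data have more than $r$ rows.

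{\small
\begin{thebibliography}{10}

\bibitem{A01}
M.C.U. Ara\'ujo, T.C.B. Saldanha, R.K.H. Galv\~ao, T. Yoneyama, H.C. Chame, V. Visani:
The successive projections algorithm for variable selection in spectroscopic multicomponent analysis.
Chemometrics and Intelligent Laboratory Systems 57(2), 65--73 (2001).

\bibitem{AGKM12}
S. Arora, R. Ge, R. Kannan, A. Moitra:
Computing a nonnegative matrix factorization -- provably.
Proc. 44th ACM Symposium on Theory of Computing, 145--162 (2012).

\bibitem{BG25}
G. Barbarino, N. Gillis:
On the robustness of the successive projection algorithm.
SIAM J. Matrix Anal. Appl. 46(3), 2140--2170 (2025). arXiv:2411.16195.

\bibitem{GM15}
N. Gillis, W.-K. Ma:
Enhancing pure-pixel identification performance via preconditioning.
SIAM J. Imaging Sci. 8(2), 1161--1186 (2015). arXiv:1406.5286.

\bibitem{GV14}
N. Gillis, S.A. Vavasis:
Fast and robust recursive algorithms for separable nonnegative matrix factorization.
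IEEE Trans. Pattern Anal. Mach. Intell. 36(4), 698--714 (2014).

\bibitem{GV15}
N. Gillis, S.A. Vavasis:
Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization.
SIAM J. Optim. 25(1), 677--698 (2015). arXiv:1310.2273.

\bibitem{J24}
J. Jin, Z.T. Ke, G. Moryoussef, J. Tang, J. Wang:
Improved algorithm and bounds for successive projection.
International Conference on Learning Representations (2024). arXiv:2403.11013.

\bibitem{M14}
T. Mizutani:
Ellipsoidal rounding for nonnegative matrix factorization under noisy separability.
J. Mach. Learn. Res. 15, 1011--1039 (2014).

\bibitem{M16}
T. Mizutani:
Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem.
Linear Algebra Appl. 497, 1--22 (2016). arXiv:1506.08387.

\bibitem{V09}
S.A. Vavasis:
On the complexity of nonnegative matrix factorization.
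SIAM J. Optim. 20(3), 1364--1377 (2009).

\end{thebibliography}
}

\end{document}
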